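\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\br}{\beta^{\mathrm{r}}}
\newcommand{\bmx}{\beta^{\mathrm{m}}}
\newcommand{\tm}{t^{\mathrm{m}}_n}
\newcommand{\Tm}{T^{\mathrm{m}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Cube-root estimation with mixed regressors:\\
failure of conservativeness and the price of conditional inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

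\begin{document}
\maketitle

\begin{abstract}
For smooth estimators, the robust confidence interval built for random regressors is conservative for the estimand defined conditional on some or all of the regressors. We show that this principle fails under cube-root asymptotics. Suppose the localized criterion of an $M$-estimator converges to a quadratic plus a nonlinear self-similar Gaussian process with stationary increments, to which both the fixed regressors and the remaining randomness contribute. Then the conditional coverage of the usual intervals has limit inferior zero along almost every sequence of regressors. For threshold treatment rules learned from a randomized experiment with bounded outcomes, coverage also fails on average over the regressors. If the fixed covariates account for a share $s\in(0,1)$ of the local variance, a nominal error probability $\alpha$ becomes $\alpha^{1/(1+\sqrt{s})^2+o(1)}$ as $\alpha\to0$, and at any fixed level the interval undercovers once $s$ is small. Finally, we find the least asymptotic expected length of confidence sets that consist of a bounded number of intervals and are conditionally valid uniformly over the effect of an additional covariate. At the 95\% level, and when that covariate is in fact irrelevant, this length exceeds that of the random-design interval by 21\%.
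\end{abstract}

\section{Introduction to conditional inference for nonsmooth estimators}

When a model is misspecified, its estimand depends on which regressors are held fixed. Fortunately, an analyst who reports Huber--White standard errors is protected in every case. \citet{AIZ} showed that these standard errors are conservative for the estimand that conditions on all regressors. \citet{GD} extended the conclusion to mixed designs, which condition on a subset, and formulated it conditional on the realized regressors. \citet{AAIW} gave a design-based counterpart. The common message is that conditioning removes a source of noise, so that random-design inference is a safe default.

The theory of \citet{GD} requires differentiable estimating equations, and they close by asking for an extension to a nonsmooth problem, quantile regression. We study how far such extensions can go. Our first result is that they cannot reach the cube-root problems of \citet{KP}. For a general class of limits, the conditional coverage of a random-design interval comes arbitrarily close to zero infinitely often. The reason is that the fixed regressors make the conditional criterion rough. It can then have distant, nearly equal peaks, which the estimator cannot rank.

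One might hope that the damage disappears after averaging over the regressors. Our second set of results shows that it does not. We consider the cutoff of a treatment rule chosen by empirical welfare maximization \citep{KT,Crippa}. We find the exact exponent by which the error probability deteriorates at high confidence levels, and the leading term of the undercoverage at a fixed level under mild misspecification.

Our third result is a lower bound that is not tied to a particular estimator. It gives the exact cost, in expected length, of uniform conditional validity for that cutoff.

Existing inference for cube-root estimators targets a population parameter; see \citet{DRW}, \citet{BM}, \citet{CJN}, \citet{TK} and, under multiway dependence, \citet{CR}. \citet{RU} condition on the covariates in a correctly specified maximum score model. Mathematically, the closest work concerns the inconsistency of the bootstrap \citep{AH,Kosorok,SBW}. The pair of maximizers studied there is the case $s=1/2$ of our limit, and \citet{SBW} exploited the fact that a conditional law can remain random in the limit. That literature asks whether the difference of the two maximizers reproduces the original sampling distribution. To our knowledge, the coverage of the mixed-design estimand has not been studied, and the results below are new.

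\begin{table}[ht]
\centering\small
\caption{Overview: random-design inference applied to the mixed-design estimand}
\label{tab}
\begin{tabular}{llll}
\toprule
Property & Smooth estimators & Threshold rules & Result\\
\midrule
$\liminf$ of conditional coverage & $\ge1-\alpha$ & $0$ & Theorem \ref{thm:cond}\\
Mean squared error, mixed over random & $1-s$ & $\ge1+s^{2/3}-2s^{5/6}$ & Proposition \ref{prop:mse}\\
Error probability as $\alpha\to0$ & $\alpha^{1/(1-s)+o(1)}$ & $\alpha^{1/(1+\sqrt s)^2+o(1)}$ & Theorem \ref{thm:tail}\\
Error probability for small $s$ & below $\alpha$ & above $\alpha$ & Theorem \ref{thm:level}\\
Extra length for 95\% conditional validity & none & 21\% & Theorem \ref{thm:length}\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.92\textwidth}{\footnotesize\emph{Notes:} $s\in(0,1)$ is the share of variance due to the fixed regressors. For a smooth scalar estimator, $s=B^{\mathrm m}/(V^{\mathrm m}+B^{\mathrm m})$ in the notation of \citet{GD}. The three middle rows refer to limit distributions.}
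\end{table}

Table \ref{tab} contrasts our findings with the smooth theory. Section \ref{sec:general} treats general $M$-estimators, Section \ref{sec:threshold} treats threshold rules, Section \ref{sec:length} gives the lower bound, and Section \ref{sec:disc} concludes. All proofs are in the Supplementary Material.

\paragraph{Notation}
We write $1(\cdot)$ for an indicator, $\V$ for variance, $|C|$ for the Lebesgue measure of a set $C$, and $\rightsquigarrow$ for weak convergence. Processes converge in the topology of uniform convergence on compact sets. The variable $N$ is standard normal with distribution function $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Brownian motions are standard, and two-sided when indexed by $\R$.

\section{Conditional inference based on $M$-estimation}\label{sec:general}

\subsection{Random and mixed designs}

Let $w_i=(y_i,x_{i1},x_{i2})$, $i\ge1$, be i.i.d. A mixed design conditions on $X_2=(x_{12},\ldots,x_{n2})$; a fixed design is the case in which $x_{i1}$ is empty. For a criterion $g(w;b)$ with $b\in\Theta\subset\R^d$, let $\hat\beta$, $\br$ and $\bmx$ maximize, respectively,
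\[
\sum_{i=1}^n g(w_i;b),\qquad \E\{g(w_i;b)\},\qquad \sum_{i=1}^n\E\{g(w_i;b)\mid x_{i2}\}.
\]
Ties are broken by a measurable rule that ignores the order of the units, and $\br$ is an interior point of $\Theta$. Given positive constants $a_n\to0$ and $\kappa_n$, define
\[
M_n(t)=\kappa_n\sum_{i=1}^n\{g(w_i;\br+a_nt)-g(w_i;\br)\},\qquad F_n(t)=\E\{M_n(t)\mid X_2\}.
\]
These processes are maximized at $\hat t_n=(\hat\beta-\br)/a_n$ and $\tm=(\bmx-\br)/a_n$.

\begin{assumption}\label{as:M}
(a) $(M_n-F_n,F_n)\rightsquigarrow(G_1,G_2-Q)$, where $Q(t)=t\tp At/2$ with $A$ positive definite.
(b) $G_1$ and $G_2$ are independent centered Gaussian processes with continuous paths and stationary increments. For some $H\in(0,1]$ and all $\lambda>0$, $G_k(\lambda\,\cdot)$ has the law of $\lambda^HG_k$.
(c) $\V\{G_k(t)\}>0$ for $t\ne0$ and $k=1,2$.
(d) $\hat t_n$ and $\tm$ are bounded in probability.
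\end{assumption}

The process $G_2$ is the noise contributed by the fixed regressors. It plays the role of $B^{\mathrm m}$, and (c) requires it to be present. Stationary increments and self-similarity are typical of such limits; \citet{CCJN} verify them, with $H=1/2$, for the total noise in maximum score estimation and empirical risk minimization. Under Assumption \ref{as:M},
\begin{equation}\label{eq:limit}
(\hat t_n,\tm)\rightsquigarrow(T,\Tm),\qquad T=\argmax(G_1+G_2-Q),\quad \Tm=\argmax(G_2-Q).
\end{equation}

The smooth theory corresponds to $H=1$ and $G_k(t)=t\tp\xi_k$. Then $T-\Tm=A^{-1}\xi_1$ is independent of $G_2$ and less variable than $T=A^{-1}(\xi_1+\xi_2)$. This additivity is the source of conservativeness.

\subsection{Conditional coverage}

\begin{theorem}\label{thm:cond}
Suppose Assumption \ref{as:M} holds with $H<1$, and fix $c\in\R^d\setminus\{0\}$. Let $C_n$ be confidence sets that ignore the order of the units and, for some $q<\infty$, lie within $[c\tp\hat\beta-qa_n,\,c\tp\hat\beta+qa_n]$ with probability tending to one. Put $\pi_n=\PP(c\tp\bmx\in C_n\mid X_2)$. Then $\liminf_n\PP(\pi_n<\epsilon)>0$ for every $\epsilon>0$, and
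\[
\liminf_{n\to\infty}\pi_n=0\quad\text{almost surely}.
\]
\end{theorem}

Theorem \ref{thm:cond} applies to intervals based on consistently estimated quantiles of $c\tp T$, whether these come from a plug-in formula, subsampling or a modified bootstrap. It still applies after such an interval is inflated by any constant factor. The data distribution is a single fixed one, and the misspecification can be arbitrarily mild. Thus Theorems 2.2 and 2.3 of \citet{GD} have no analogue for any $H<1$.

\subsection{Mean squared error}

Conditioning can also increase the estimation error on average.

\begin{proposition}\label{prop:mse}
Suppose Assumption \ref{as:M} holds, and $G_1/\sqrt{1-s}$ and $G_2/\sqrt s$ have the same law for some $s\in(0,1)$. With $\ell=s^{1/(4-2H)}$,
\[
\E[\{c\tp(T-\Tm)\}^2]\ge(1+\ell^2-2\ell\sqrt s)\,\E\{(c\tp T)^2\}.
\]
\end{proposition}

The proportionality condition is automatic when $d=1$, since $\V\{G_k(t)\}$ is then a multiple of $|t|^{2H}$. For $H=1$ the factor equals $1-s$, its exact value in the smooth theory. For every $H<1$ it exceeds one when $s$ is small; for $H=1/2$ this happens when $s<1/64$. The estimand moves by an amount of order $\ell$, which is much larger than the amount, at most of order $\sqrt s$, by which the estimator follows it.

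\section{Threshold treatment rules as a special case}\label{sec:threshold}

\subsection{Empirical welfare maximization}

Consider an experiment with treatment $Z_i\in\{0,1\}$, potential outcomes $Y_i(1),Y_i(0)$ and observed outcome $y_i=Y_i(Z_i)$. The covariates $x_i=(v_i,u_i)$ consist of a scalar score $v_i$ and other variables $u_i$. As in \citet{GD}, the treatments are random and we condition on $X=(x_1,\ldots,x_n)$. A threshold rule treats the units with $v_i\le b$. With $e=\PP(Z_i=1)$, take
\[
g(w_i;b)=\varphi_i1(v_i\le b),\qquad \varphi_i=\frac{Z_iy_i}{e}-\frac{(1-Z_i)y_i}{1-e}.
\]
Let $\tau(x)=\E\{Y(1)-Y(0)\mid x\}$ and $m(v)=\E\{\tau(x)\mid v\}$. Then $\br$ is the best cutoff for the population. The estimand $\bmx$ maximizes $\sum_i\tau(x_i)1(v_i\le b)$, so it is the best cutoff for units with the covariates in the study. We always select the smallest maximizer.

\begin{assumption}\label{as:T}
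(a) The units are i.i.d., the potential outcomes are bounded, $Z$ is independent of $(Y(1),Y(0),x)$, and $0<e<1$.
(b) $\br$ is the unique population maximizer and is interior to the compact interval $\Theta$. The score has a density that is continuous at $\br$, with value $f>0$ there. The function $m$ vanishes at $\br$ and has derivative $\dot m<0$ there.
(c) For $z=0,1$, the first two moments of $Y(z)$ given $v$ are continuous at $\br$, and $\sigma^2=\E(\varphi^2\mid v=\br)>0$.
(d) $\E\{\tau(x)^2\mid v\}$ is continuous at $\br$, and $s=\E\{\tau(x)^2\mid v=\br\}/\sigma^2<1$.
\end{assumption}

The share $s$ measures misspecification of the class of rules. It is zero if the best of all covariate-based rules is a threshold rule. It is positive if, at the cutoff, the treatment helps some covariate groups and harms others. For an example, let $e=1/2$, let $v$ be uniform on $[-1,1]$, and let $u,\varepsilon_0,\varepsilon_1$ be independent random signs. If $Y(1)=-v+\delta u+\varepsilon_1$ and $Y(0)=\varepsilon_0$, then $s=\delta^2/(4+2\delta^2)$.

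\begin{proposition}\label{prop:limit}
Under Assumption \ref{as:T}, let $a_n=\{4\sigma^2/(nf\dot m^2)\}^{1/3}$ and $\kappa_n=(nfa_n\sigma^2)^{-1/2}$. Let $W_1,W_2$ be independent Brownian motions and $W=\sqrt{1-s}\,W_1+\sqrt s\,W_2$. Then \eqref{eq:limit} holds with
\[
T=\argmax_t\{W(t)-t^2\},\qquad \Tm=\argmax_t\{\sqrt s\,W_2(t)-t^2\}.
\]
If $s>0$, Assumption \ref{as:M} holds with $H=1/2$.
\end{proposition}

The limit of $\hat t_n$ alone, Chernoff's distribution, is known \citep[Theorem 2]{Crippa}. The random-design interval is $\hat\beta\pm q_\alpha a_n$, where $\PP(|T|>q_\alpha)=\alpha$. Theorem \ref{thm:cond} applies to it whenever $s>0$. To describe its average performance, define
\[
\alpha_s(q)=\PP(|T-\Tm|>q).
\]
The unconditional probability that $\hat\beta\pm qa_n$ misses $\bmx$ has limit inferior at least $\alpha_s(q)$, and converges to it at continuity points. Note that $\alpha_0(q_\alpha)=\alpha$.

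\subsection{Coverage at high confidence levels}

\begin{theorem}\label{thm:tail}
For $0\le s<1$ and $q>0$,
\[
\alpha_s(q)\le2\exp\left\{-\frac{2q^3}{3(1+\sqrt s)^2}\right\},\qquad\text{and}\qquad
\lim_{q\to\infty}\frac{\log\alpha_s(q)}{q^3}=-\frac{2}{3(1+\sqrt s)^2}.
\]
Consequently, $\alpha_s(q_\alpha)=\alpha^{1/(1+\sqrt s)^2+o(1)}$ as $\alpha\to0$.
\end{theorem}

The case $s=0$ is the known tail exponent of Chernoff's distribution \citep{Groeneboom}. For every $s>0$, the ratio of the actual to the nominal error probability diverges as $\alpha\to0$. The exponent of $\alpha$ falls to $1/4$ as $s\to1$, which is where smooth estimators are most conservative. Restoring average coverage requires lengthening the interval by a factor that tends to $(1+\sqrt s)^{2/3}$.

High confidence levels arise naturally in simultaneous inference.

\begin{corollary}\label{cor}
Suppose $J$ independent sites, each with $n$ units, satisfy Assumption \ref{as:T} with a common $s>0$. Each reports the Bonferroni interval $\hat\beta\pm q_{\alpha/J}a_n$. As $n\to\infty$ these intervals cover all random-design cutoffs with limiting probability at least $1-\alpha$, but
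\[
\lim_{J\to\infty}\limsup_{n\to\infty}\PP(\text{all mixed-design cutoffs are covered})=0.
\]
\end{corollary}

\subsection{Coverage at a fixed confidence level}

\begin{theorem}\label{thm:level}
Let $p$ be the density of $T$. For every $\alpha\in(0,1)$ we have $p'(q_\alpha)<0$ and, as $s\to0$,
\[
\alpha_s(q_\alpha)=\alpha+|p'(q_\alpha)|\,\E(T^2)\,s^{2/3}+o(s^{2/3}).
\]
\end{theorem}

Theorem \ref{thm:level} shows that no confidence level is safe. For a smooth estimator, mild misspecification lowers the error probability by a term of order $s$. Here the change has the opposite sign and a larger order.

\section{The price of conditional validity}\label{sec:length}

We now allow other procedures. Fix a law $\PP_0$ satisfying Assumption \ref{as:T} under which $u$ is uniform on $[0,1]$ and independent of all other variables. We center the outcomes so that $\E_0\{Y(0)\mid v=\br\}=0$. Centering leaves both estimands unchanged and minimizes $\sigma^2$, so it favors the random-design interval.

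Let $\mathcal P$ contain all laws satisfying Assumption \ref{as:T}(a) under which $Z$, $(v,u)$, $(Y(1),v)$ and $(Y(0),v)$ each have the same distribution as under $\PP_0$. The only unknown is how $u$ affects the outcomes. In particular, $\br$, $a_n$ and the distribution of $\hat\beta$ are constant on $\mathcal P$, and the random-design interval is uniformly valid for $\br$. Call a sequence of confidence sets \emph{conditionally valid} if
\begin{equation}\label{eq:valid}
\sup_{\PP\in\mathcal P}\PP\{\PP(\bmx\in C_n\mid X)<1-\alpha-\epsilon\}\to0\qquad\text{for every }\epsilon>0.
\end{equation}
This is weaker than validity for every fixed design, since it excuses a set of designs with vanishing probability. Define
\[
L_\alpha=\int_{\R}\Phi\left(z_\alpha-\sqrt{4|t|^3/3}\right)\dd t=6^{1/3}\,\E\{(z_\alpha+N)_+^{2/3}\}.
\]

\begin{theorem}\label{thm:length}
Let $0<\alpha<1/2$.

(a) If $C_n$ is conditionally valid and is a union of at most $J$ intervals, with $J$ fixed, then
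\[
\liminf_{n\to\infty}\E_0|C_n|/a_n\ge L_\alpha.
\]

(b) For every $\epsilon>0$, some such sequence, with $J$ depending on $\epsilon$, satisfies $\limsup_n\E_0|C_n|/a_n\le L_\alpha+\epsilon$.
\end{theorem}

Numerically, $L_{0.05}\approx2.425$, whereas $2q_{0.05}\approx1.996$ \citep{GW}. Every conditionally valid 95\% interval is therefore asymptotically at least 21\% longer on average than the random-design interval, however it is centered. This cost is paid at $\PP_0$, where $u$ is irrelevant, and by an analyst who knows $\br$.

The average treatment effect carries no such cost. Uniformly on $\mathcal P$ we have $n^{-1}\sum_i\V(\varphi_i\mid x_i)\le\V(\varphi)+o_{\PP}(1)$, so the usual interval around $n^{-1}\sum_i\varphi_i$ satisfies the analogue of \eqref{eq:valid}.

Part (a) uses the link between expected length and power due to \citet{Pratt}. The difficulty is that the least favorable alternatives change $m(v)$ and so lie outside $\mathcal P$. We obtain them inside $\mathcal P$ as chance imbalances in $u$. The set in part (b) inverts tests of linear contrasts of the criterion, for which the usual conservativeness argument still works. Tests of criterion differences are also used by \citet{TK} for population estimands. Our construction uses $\br$, $a_n$ and $\kappa_n$, and serves to show that $L_\alpha$ is sharp.

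\section{Discussion}\label{sec:disc}

Conditioning always splits the criterion into a part determined by the fixed regressors and an uncorrelated remainder. For smooth estimators the maximizer inherits this split, and random-design inference is conservative. Within the class of limits in Assumption \ref{as:M}, conditional conservativeness fails for every $H<1$. Users of cube-root estimators must therefore decide which estimand they want before choosing an interval.

Three questions remain open. First, Theorems \ref{thm:tail} and \ref{thm:level} describe two limits of $\alpha_s(q_\alpha)$ and do not give its maximum over $s$ at $\alpha=0.05$; the average undercoverage at that level may be modest. Second, we do not know the optimal constant in Theorem \ref{thm:length} for a single interval, which may exceed $L_\alpha$. Third, we have verified Assumption \ref{as:M} only for threshold rules, and sharp constants for multivariate rules would need further work.

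\begin{thebibliography}{99}\small
\bibitem[Abadie et al.(2020)]{AAIW} Abadie, A., S. Athey, G. W. Imbens and J. M. Wooldridge (2020). Sampling-based versus design-based uncertainty in regression analysis. \emph{Econometrica} 88, 265--296.
\bibitem[Abadie et al.(2014)]{AIZ} Abadie, A., G. W. Imbens and F. Zheng (2014). Inference for misspecified models with fixed regressors. \emph{J. Amer. Statist. Assoc.} 109, 1601--1614.
\bibitem[Abrevaya and Huang(2005)]{AH} Abrevaya, J. and J. Huang (2005). On the bootstrap of the maximum score estimator. \emph{Econometrica} 73, 1175--1204.
\bibitem[Balabdaoui and Wellner(2014)]{BW} Balabdaoui, F. and J. A. Wellner (2014). Chernoff's density is log-concave. \emph{Bernoulli} 20, 231--244.
\bibitem[Banerjee and McKeague(2007)]{BM} Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. \emph{Ann. Statist.} 35, 543--574.
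\bibitem[Bogachev(1998)]{Bogachev} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\bibitem[Cattaneo et al.(2025)]{CCJN} Cattaneo, M. D., G. F. Cox, M. Jansson and K. Nagasawa (2025). Continuity of the distribution function of the arg\,max of a Gaussian process. arXiv:2501.13265.
\bibitem[Cattaneo et al.(2020)]{CJN} Cattaneo, M. D., M. Jansson and K. Nagasawa (2020). Bootstrap-based inference for cube root asymptotics. \emph{Econometrica} 88, 2203--2219.
\bibitem[Chiang and Rafi(2026)]{CR} Chiang, H. D. and A. Rafi (2026). Maximum score and non-smooth M-estimators with multiway dependence. arXiv:2604.10232.
\bibitem[Crippa(2024)]{Crippa} Crippa, F. (2024). Regret analysis in threshold policy design. arXiv:2404.11767.
\bibitem[Delgado et al.(2001)]{DRW} Delgado, M. A., J. M. Rodr\'iguez-Poo and M. Wolf (2001). Subsampling inference in cube root asymptotics with an application to Manski's maximum score estimator. \emph{Econom. Lett.} 73, 241--250.
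\bibitem[Gao and Ding(2026)]{GD} Gao, M. and P. Ding (2026). Misspecified regressions with mixed regressors: robust inference and causal interpretation. arXiv:2607.09536.
\bibitem[Groeneboom(1989)]{Groeneboom} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} 81, 79--109.
\bibitem[Groeneboom and Wellner(2001)]{GW} Groeneboom, P. and J. A. Wellner (2001). Computing Chernoff's distribution. \emph{J. Comput. Graph. Statist.} 10, 388--400.
\bibitem[Janson(1997)]{Janson} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Kim and Pollard(1990)]{KP} Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem[Kitagawa and Tetenov(2018)]{KT} Kitagawa, T. and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86, 591--616.
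\bibitem[Kosorok(2008)]{Kosorok} Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. \emph{IMS Collections} 1, 282--292.
\bibitem[Pratt(1961)]{Pratt} Pratt, J. W. (1961). Length of confidence intervals. \emph{J. Amer. Statist. Assoc.} 56, 549--567.
\bibitem[Rosen and Ura(2025)]{RU} Rosen, A. M. and T. Ura (2025). Finite sample inference for the maximum score estimand. \emph{Rev. Econom. Stud.}
\bibitem[Sen et al.(2010)]{SBW} Sen, B., M. Banerjee and M. Woodroofe (2010). Inconsistency of bootstrap: the Grenander estimator. \emph{Ann. Statist.} 38, 1953--1977.
\bibitem[Takatsu and Kuchibhotla(2025)]{TK} Takatsu, K. and A. K. Kuchibhotla (2025). Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation. arXiv preprint.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Yaglom(1957)]{Yaglom} Yaglom, A. M. (1957). Some classes of random fields in $n$-dimensional space, related to stationary random processes. \emph{Theory Probab. Appl.} 2, 273--320.
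\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplementary Material\end{center}

Sections \ref{S1}, \ref{S2} and \ref{S3} contain the proofs for Sections \ref{sec:general}, \ref{sec:threshold} and \ref{sec:length}, in that order.

\paragraph{Notation}
The letter $K$ denotes a finite constant that may change between appearances. Let $\mathbb B$ be the separable Banach space of continuous functions $h$ on $\R^d$ with $h(t)=o(\|t\|^2)$ at infinity, under the norm $\|h\|_{\mathbb B}=\sup_t|h(t)|/(1+\|t\|^2)$. For $b,t\in\R$, let $k_b(t)$ be the square of the point nearest to $t$ in the closed segment between $0$ and $b$. Then $\int(k_b')^2=4|b|^3/3$. For $\eta>0$, the function $(1+\eta)k_b(t)-t^2$ has the unique maximizer $b$ and maximum value $\eta b^2$.

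\section{Proofs for Section \ref{sec:general}}\label{S1}

We use four standard facts.

(i) The paths of $G_k$ lie in $\mathbb B$. Indeed, $\E\sup_{\|t\|\le2^j}|G_k(t)|=K2^{jH}$, and the Borel--Cantelli lemma applies.

(ii) If $h_j\to h$ in $\mathbb B$ and $h-Q$ has a unique maximizer, then the maximizers of $h_j-Q$ converge to it. They stay in a compact set, on which the convergence is uniform.

(iii) A continuous Gaussian process on $\R^d$ whose increments between distinct points have positive variance almost surely has at most one maximizer \citep[Lemma 2.6]{KP}.

(iv) By (iii) and the argmax theorem \citep[Theorem 2.7]{KP}, \eqref{eq:limit} holds jointly with the convergence of $F_n$.

\begin{lemma}\label{lem:support}
Under Assumption \ref{as:M} with $H<1$, for each $c\ne0$ there is a vector $\omega$ with $\omega\tp A^{-1}\omega=1$ and $c\tp A^{-1}\omega\ne0$ such that the following holds. For every bounded continuous $\psi:\R\to\R$ with $\psi(0)=0$, the function $t\mapsto\psi(\omega\tp t)$ belongs to the support of $G_2$ in $\mathbb B$.
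\end{lemma}

\begin{proof}
By the spectral representation of processes with stationary increments \citep{Yaglom},
\[
\V\{G_2(t)\}=t\tp\Sigma t+\int\{1-\cos(\omega\tp t)\}\,\mu(\mathrm d\omega)
\]
for a unique positive semidefinite $\Sigma$ and a unique symmetric measure $\mu$ on $\R^d\setminus\{0\}$. The left side is homogeneous of degree $2H<2$, so $\Sigma=0$. By uniqueness, each dilation of $\mu$ is a multiple of $\mu$, so the support of $\mu$ is a cone. Since $\V\{G_2(A^{-1}c)\}>0$, this cone contains an $\omega$ with $c\tp A^{-1}\omega\ne0$. Rescale it so that $\omega\tp A^{-1}\omega=1$.

The support of $G_2$ is the closure of its Cameron--Martin space \citep[Theorem 3.6.1]{Bogachev}. That space contains the $\mu$-averages of $\cos(\nu\tp t)-1$ and of $\sin(\nu\tp t)$ over $\nu$ in any small ball around $\lambda\omega$, for $\lambda>0$. As the ball shrinks, these averages converge boundedly and locally uniformly, hence in $\mathbb B$. The support therefore contains $P(\omega\tp t)$ for every trigonometric polynomial $P$, of any period, with $P(0)=0$. By Fej\'er's theorem, $\psi$ is a bounded, locally uniform limit of such polynomials. This again gives convergence in $\mathbb B$.
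\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cond}]
Fix $\epsilon>0$.

\emph{Step 1: a flat ridge.} Take $\omega$ from Lemma \ref{lem:support} and put $\theta=A^{-1}\omega$. Expanding the square gives
\[
Q(t)=(\omega\tp t)^2/2+Q\{t-(\omega\tp t)\theta\}.
\]
Choose an integer $J>1/\epsilon$, let $r_j=j(2q+3)/|c\tp\theta|$, and set $h_0(t)=\min\{(\omega\tp t)^2,r_J^2\}/2$. Then $h_0-Q\le0$, with equality exactly on the segment $\{r\theta:|r|\le r_J\}$. Let $T_0$ be the almost surely unique maximizer of $G_1+h_0-Q$. The $J$ intervals $r_jc\tp\theta\pm(q+1)$ are disjoint, so for some $j\in\{1,\ldots,J\}$,
\[
\PP\{|c\tp(T_0-r_j\theta)|\le q+1\}<\epsilon.
\]

\emph{Step 2: selecting a point of the ridge.} By (ii), there is $\rho>0$ such that, with probability at least $1-\epsilon$, every maximizer $t$ of $G_1+h-Q$ satisfies $|c\tp(t-T_0)|\le1/2$ whenever $\|h-h_0\|_{\mathbb B}<\rho$. Let $\psi$ be a nonnegative tent function with peak at $r_j$, height below $\rho/2$ and $\psi(0)=0$. Put $h_1(t)=h_0(t)+\psi(\omega\tp t)$. The unique maximizer of $h_1-Q$ is $r_j\theta$.

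By (ii) again, there is an open ball $U$ around $h_1$, of radius below $\rho/2$, such that $G_2\in U$ implies $|c\tp(\Tm-r_j\theta)|\le1/2$. Lemma \ref{lem:support} gives $\PP(G_2\in U)>0$. Let $I=1\{|c\tp(T-\Tm)|\le q\}$. Independence of $G_1$ and $G_2$ and the triangle inequality give $\E(I\mid G_2)\le2\epsilon$ when $G_2\in U$. Hence
\[
\E\{1(G_2\in U)(I-3\epsilon)\}<0.
\]

\emph{Step 3: finite samples.} Approximate $1(G_2\in U)$ in $L^1$ by $\phi(G_2-Q)$, where $\phi$ is a continuous $[0,1]$-valued function of finitely many coordinates. For a close enough approximation, $\E\{\phi(G_2-Q)(I-3\epsilon)\}<0$. The variable $\phi(F_n)$ is a function of $X_2$, and $I$ is the indicator of a closed set. By (iv) and the portmanteau theorem,
\[
\limsup_n\E\{\phi(F_n)(\pi_n-3\epsilon)\}<0.
\]
The expectation is at least $-3\epsilon\,\PP(\pi_n<3\epsilon)$, so $\liminf_n\PP(\pi_n<3\epsilon)>0$.

It follows that $\pi_n<3\epsilon$ infinitely often with positive probability. Each $\pi_n$ is a symmetric function of $x_{12},\ldots,x_{n2}$, so this event is invariant under finite permutations of an i.i.d. sequence. By the Hewitt--Savage zero--one law it has probability one. Let $\epsilon\to0$ along a sequence.
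\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mse}]
Put $G=G_1+G_2$, which has the law of $G_2/\sqrt s$. The event $R<\|T\|\le2R$ requires $\sup_{\|t\|\le2R}G(t)\ge R^2/K$. Self-similarity and the finiteness of all moments of Gaussian suprema then give $\E\|T\|^2<\infty$. Since $G(-\,\cdot)$ has the law of $G$, the variable $T$ has mean zero. Because $\sqrt s\,\ell^H=\ell^2$, the process $(G_2-Q)(\ell\,\cdot)$ has the law of $\ell^2(G-Q)$. Thus $\Tm$ has the law of $\ell T$.

The cross-covariance of $G$ and $G_2/\sqrt s$ is $\sqrt s$ times their common covariance. By Gebelein's inequality, square-integrable functions of these two processes have correlation at most $\sqrt s$ \citep[Chapter 10]{Janson}. Hence $\E(c\tp T\cdot c\tp\Tm)\le\ell\sqrt s\,\E\{(c\tp T)^2\}$. Expanding the square proves the claim.
\end{proof}

\section{Proofs for Section \ref{sec:threshold}}\label{S2}

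\begin{proof}[Proof of Proposition \ref{prop:limit}]
Put $t_i=(v_i-\br)/a_n$ and $\Delta_i(t)=1(t_i\le t)-1(t_i\le0)$. Then
\[
M_n(t)=\kappa_n\sum_i\varphi_i\Delta_i(t),\qquad F_n(t)=\kappa_n\sum_i\tau(x_i)\Delta_i(t).
\]
Since $\kappa_nnfa_n^2|\dot m|=2$, their common mean converges to $-t^2$ locally uniformly. The processes $M_n-F_n$ and $F_n$ are uncorrelated. Since $\kappa_n^2nfa_n\sigma^2=1$, their covariance functions converge to those of $\sqrt{1-s}\,W_1$ and $\sqrt s\,W_2$. The summands are $O(\kappa_n)$, and each is a fixed bounded function times the indicator of an interval. The Lindeberg theorem and the central limit theorem for changing classes \citep[Theorem 19.28]{vdV} give the joint convergence in Assumption \ref{as:M}(a).

For tightness, Assumption \ref{as:T}(b) gives $\E F_n(t)\le-t^2/K$ whenever $\br+a_nt\in\Theta$. Also $\PP(|t_i|\le R)\le KRa_n$ for all $R$. The maximal inequality for Vapnik--Chervonenkis classes \citep[Lemma 19.38]{vdV} yields $\E\sup_{|t|\le R}|F_n(t)-\E F_n(t)|\le K\sqrt R$. Now $F_n(\tm)\ge F_n(0)=0$. Applying Markov's inequality on each shell $2^jR<|t|\le2^{j+1}R$ and summing gives
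\begin{equation}\label{eq:tight}
\PP(|\tm|>R)\le KR^{-3/2}.
\end{equation}
Here $K$ depends only on $e$ and the laws of $(Y(1),v)$ and $(Y(0),v)$, and Assumption \ref{as:T}(d) is not used. The same argument applies to $\hat t_n$. The argmax theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
\emph{Upper bound.} If $T=t>0$, then $W(t)-W(r)\ge t^2-r^2$ for all $r\in[0,t]$. Integrating over $r$ gives
\[
\int_0^tr\dd W(r)\ge2t^3/3.
\]
As a process in $t$, the left side is $B(t^3/3)$ for a Brownian motion $B$. By time inversion, for $\lambda>0$,
\begin{equation}\label{eq:last}
\sup\{r\ge0:B(r)\ge\lambda r\}\quad\text{has the law of}\quad N^2/\lambda^2.
\end{equation}
Thus $T\le(3S_1/4)^{1/3}$, where $S_1\sim\chi^2_1$ is a function of $W$ on $[0,\infty)$. In the same way, $-\Tm\le(3sS_2/4)^{1/3}$, where $S_2\sim\chi^2_1$ is a function of $W_2$ on $(-\infty,0]$. The variables $S_1$ and $S_2$ are independent. H\"older's inequality gives
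\[
T-\Tm\le(3/4)^{1/3}(1+\sqrt s)^{2/3}(S_1+S_2)^{1/3}.
\]
The bound follows from $\PP(S_1+S_2>x)=\exp(-x/2)$ and the symmetry of $T-\Tm$.

\emph{Lower bound.} Write $G_1=\sqrt{1-s}\,W_1$ and $G_2=\sqrt s\,W_2$. By Brownian scaling, $(T,\Tm)/q$ has the law of the pair of maximizers obtained after multiplying $(G_1,G_2)$ by $q^{-3/2}$. Take $\eta>0$ with $(1+\eta)s<1$, and set
\[
b=\frac{1+\eta}{1+\sqrt s},\quad a=\sqrt s\,b,\quad h_1=(1+\eta)(1-s)k_b,\quad h_2=(1+\eta)(k_{-a}+sk_b).
\]
The unique maximizer of $h_2(t)-t^2$ is $-a$. The function $h_1(t)+h_2(t)-t^2$ has maximum $\eta a^2$ on the negative half-line and $\eta b^2$ on the positive half-line, so its unique maximizer is $b$. Since $a+b>1$, fact (ii) gives a centered ball $U\subset\mathbb B^2$ such that the two maximizers differ by more than one throughout $(h_1,h_2)+U$.

The squared Cameron--Martin norm of $(h_1,h_2)$ for the law of $(G_1,G_2)$ is
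\[
\mathcal I=\frac{\int(h_1')^2}{1-s}+\frac{\int(h_2')^2}{s}=\frac43(1+\eta)^2\left(b^3+\frac{a^3}{s}\right)=\frac{4(1+\eta)^5}{3(1+\sqrt s)^2},
\]
where the terms divided by $s$ are omitted if $s=0$. As $U$ is symmetric, the Cameron--Martin formula and Jensen's inequality give
\[
\alpha_s(q)\ge\exp(-q^3\mathcal I/2)\,\PP\{q^{-3/2}(G_1,G_2)\in U\}.
\]
The last probability tends to one as $q\to\infty$. Letting $\eta\to0$ proves the stated limit. Its case $s=0$ gives $\log\alpha\sim-2q_\alpha^3/3$, and the final claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first claim is the union bound. By independence, the limit superior in the second is at most $\exp\{-J\alpha_s(q_{\alpha/J})\}$. Theorem \ref{thm:tail} gives $J\alpha_s(q_{\alpha/J})=J^{1-(1+\sqrt s)^{-2}+o(1)}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
Write $q=q_\alpha$. \citet{Groeneboom} showed that $p(t)=\gamma(t)\gamma(-t)/2$, where $\gamma$ has Fourier transform $2^{1/3}/\mathrm{Ai}(2^{-1/3}\mathrm i\lambda)$. This transform decays faster than any exponential, so $p$ is real analytic. The density $p$ is also even and log-concave \citep{BW}. Hence $p'(q)\le0$, and equality would make $p$ constant on $[-q,q]$, contradicting analyticity.

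For the expansion, we show that $T$ is nearly independent of the short piece of $W_2$ that determines $\Tm$. Let
\[
L=\log(1/s),\qquad w=s^{1/3}L,\qquad\delta=s^{2/3}L^2,
\]
with $s$ so small that $w<q/4$. Let $\mathcal G$ be generated by $W_2$ on $[-w,w]$. Let $\tilde T$ maximize $\sqrt s\,W_2(t)-t^2$ on $[-w,w]$, and let $\zeta=\sqrt s\max_{|t|\le w}|W_2(t)|$. Since $\Tm$ has the law of $s^{1/3}T$, Theorem \ref{thm:tail} and the reflection principle give
\begin{equation}\label{eq:rare}
\PP(\tilde T\ne\Tm)+\PP(\zeta>\delta)\le K\exp(-L^3/2)=o(s).
\end{equation}
Moreover, $\tilde T$ is symmetric and $\E(\tilde T^2)=s^{2/3}\{\E(T^2)+o(1)\}$.

Put $M(t)=W(t)-t^2$ and $D=\sup_{t\le w}M(t)-M(w)$. Let $T^+$ and $D^+$ be the location and value of the maximum of $M(t)-M(w)$ over $t\ge w$. Then $(T^+,D^+)$ is independent of $(D,\mathcal G)$. For an interval $I\subset(w,\infty)$, almost surely,
\begin{equation}\label{eq:split}
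\{T\in I\}=\{T^+\in I,\ D<D^+\}.
\end{equation}

\emph{Step 1: anti-concentration.} Uniformly in small $s$, for intervals $I\subset[3q/4,5q/4]$ and $I'\subset\R$,
\begin{equation}\label{eq:anti}
\PP(T^+\in I)\le K|I|^{3/4},\qquad\PP(D\in I')\le K|I'|^{3/4}.
\end{equation}
If $T^+\in I$, the maximizer of $M$ on $[q/2,2q]$ is in $I$. The increments of $M$ on this interval have a density with finite fourth moment relative to Wiener measure. Under Wiener measure the maximizer has an arcsine density, which is bounded on $[3q/4,5q/4]$. H\"older's inequality gives the first bound.

For the second, $M(w-r)-M(w)$ is a Brownian motion in $r\ge0$ plus $2wr-r^2$, and $D$ is the larger of its suprema over $[0,1]$ and $[1,\infty)$. The first supremum is handled by the same change of measure, using the bounded half-normal density. The second is a normal variable of unit variance plus an independent variable, so it has a bounded density.

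\emph{Step 2: decoupling.} Define $D_0$ in the same way as $D$, after setting the increments of $W_2$ inside $[-w,w]$ to zero. Then $D_0$ is independent of $\mathcal G$ and $|D-D_0|\le2\zeta$. On $\{\zeta\le\delta\}$,
\[
\PP(D<y\mid\mathcal G)\le\PP(D_0<y+2\delta)\le\PP(D<y+4\delta)+\PP(\zeta>\delta),
\]
and there is a matching lower bound. By \eqref{eq:rare} and \eqref{eq:anti}, $\sup_y|\PP(D<y\mid\mathcal G)-\PP(D<y)|\le K\delta^{3/4}$ on this event. Apply \eqref{eq:split} to the $\mathcal G$-measurable interval $I$ with endpoints $q$ and $q+\tilde T$, and integrate over $(T^+,D^+)$. On $\{\zeta\le\delta\}$ this gives
\[
\left|\PP(T\in I\mid\mathcal G)-\int_Ip(t)\dd t\right|\le K(w\delta)^{3/4}=Ks^{3/4}L^{9/4}=o(s^{2/3}).
\]

\emph{Step 3: expansion.} Multiply by the sign of $\tilde T$ and take expectations. By \eqref{eq:rare} and a Taylor expansion with remainder $O(w^3)$,
\[
\PP(T>q+\Tm)-\PP(T>q)=-\E\int_q^{q+\tilde T}p(t)\dd t+o(s^{2/3})=-\tfrac12p'(q)\E(T^2)s^{2/3}+o(s^{2/3}).
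\]
By symmetry, the lower tail contributes the same amount.
\end{proof}

\section{Proofs for Section \ref{sec:length}}\label{S3}

We keep the notation $t_i=(v_i-\br)/a_n$, and write $\tilde C_n=(C_n-\br)/a_n$.

\begin{proof}[Proof of Theorem \ref{thm:length}(a)]
Fix $b\ne0$ and $\epsilon>0$, and let $A_n$ be the event that $\tilde C_n$ meets $(b-\epsilon,b+\epsilon)$. It suffices to prove
\begin{equation}\label{eq:hit}
\liminf_n\PP_0(A_n)\ge\Phi\left(z_\alpha-\sqrt{4|b|^3/3}\right).
\end{equation}
Indeed, the $\epsilon$-neighborhood of $\tilde C_n$ has measure at most $|\tilde C_n|+2J\epsilon$. Integrating \eqref{eq:hit} over $b$, with Fubini's theorem and Fatou's lemma, gives $\liminf_n\E_0|\tilde C_n|\ge L_\alpha-2J\epsilon$.

\emph{Step 1: a hidden effect modifier.} Let $\mu_z(v)=\E_0\{Y(z)\mid v\}$, and define
\[
\varphi^*=\frac{Z\{y-\mu_1(v)\}}{e}-\frac{(1-Z)\{y-\mu_0(v)\}}{1-e},\qquad\sigma_*^2(v)=\E_0\{(\varphi^*)^2\mid v\}.
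\]
The centering and $m(\br)=0$ give $\mu_0(\br)=\mu_1(\br)=0$. Thus $\sigma_*^2(v)\to\sigma^2$ as $v\to\br$.

Split $[0,1]$ into $2n^3$ equal bins. Let $\chi$ equal $1$ on half of them and $-1$ on the rest, and put $\xi=\chi(u)$. For small $\delta>0$, define $\PP_\chi$ by keeping the law of $(Z,v,u)$ and drawing $Y(1)$ and $Y(0)$ independently given $x$. Their densities, relative to their $\PP_0$-laws given $v$, are
\[
1+\delta\xi\{y-\mu_1(v)\}/e\qquad\text{and}\qquad1-\delta\xi\{y-\mu_0(v)\}/(1-e).
\]
These are positive because the outcomes are bounded. They average to one over $\xi$, so $\PP_\chi\in\mathcal P$. Under $\PP_\chi$ we have $\tau(x)=m(v)+\delta\xi\sigma_*^2(v)$.

\emph{Step 2: reweighting the designs.} Let $h=(1+\eta)k_b$ with $\eta>0$. Let $\tilde\PP_\chi$ be the law of the sample with density
\[
\Lambda_n=\prod_{i=1}^n\{1+\kappa_n\xi_ih'(t_i)/\delta\}
\]
relative to its law under $\PP_\chi$. For large $n$ this is a probability density. Its second moment is at most $\exp[n\kappa_n^2\E\{h'(t_1)^2\}/\delta^2]$, which is bounded in $n$ and $\chi$.

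Since $\Lambda_n$ depends only on $X$, the conditional coverage given $X$ is the same under both laws. Here $\bmx$ remains the function of $X$ defined by $\PP_\chi$. The Cauchy--Schwarz inequality and \eqref{eq:valid} give
\[
\liminf_n\inf_\chi\tilde\PP_\chi(\tm\in\tilde C_n)\ge1-\alpha.
\]

Under $\tilde\PP_\chi$ the pairs $(v_i,\xi_i)$ are i.i.d., with a law that does not depend on $\chi$. The law of $v_i$ is unchanged, and $\xi_i$ has conditional mean $\kappa_nh'(t_i)/\delta$. The mean of $F_n(t)$ therefore increases by
\[
n\kappa_n^2\E\{\sigma_*^2(v_1)h'(t_1)\Delta_1(t)\}\to h(t),
\]
uniformly in $t$. As in the proof of Proposition \ref{prop:limit}, $F_n(t)\rightsquigarrow\delta\sigma W_2(t)+h(t)-t^2$. The sequence $\tm$ is tight by \eqref{eq:tight} and the second moment bound, so it converges to the maximizer of this limit. By fact (ii), the maximizer tends to $b$ as $\delta\to0$. Given $\alpha'\in(\alpha,1)$, we can thus fix $\delta$ so that
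\begin{equation}\label{eq:alt}
\liminf_n\inf_\chi\tilde\PP_\chi(A_n)\ge1-\alpha'.
\end{equation}

\emph{Step 3: averaging out the modifier.} Draw $\chi$ uniformly from the balanced sign patterns. Given $\chi$ and all $(y_i,Z_i,v_i,\xi_i)$, the $u_i$ are independent and uniform on $\{\chi=\xi_i\}$. They occupy distinct bins except with probability at most $1/n$. Conditional on that event and averaged over $\chi$, their bins are uniform over all sequences of distinct bins, by symmetry. The same two statements hold for i.i.d. uniform variables. Up to $O(1/n)$ in total variation, the $u_i$ are therefore i.i.d. uniform and independent of the other observations.

Averaging $\{1+\kappa_n\xi_ih'(t_i)/\delta\}(1+\delta\xi_i\varphi_i^*)$ over $\xi_i$ gives $1+\kappa_nh'(t_i)\varphi_i^*$. Hence the mixture law of the observed data is within $O(1/n)$ of the law $\bar\PP_n$ with
\[
\frac{\mathrm d\bar\PP_n}{\mathrm d\PP_0}=\prod_{i=1}^n\{1+\kappa_nh'(t_i)\varphi_i^*\}.
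\]
By \eqref{eq:alt}, $\liminf_n\bar\PP_n(A_n)\ge1-\alpha'$.

\emph{Step 4: testing.} Under $\PP_0$, the terms $\kappa_nh'(t_i)\varphi_i^*$ are i.i.d., centered and $O(\kappa_n)$. Their total variance tends to $\mathcal I=\int(h')^2=4(1+\eta)^2|b|^3/3$. The log likelihood ratio thus converges to $\mathcal N(-\mathcal I/2,\mathcal I)$ under $\PP_0$, and to $\mathcal N(\mathcal I/2,\mathcal I)$ under $\bar\PP_n$ by Le Cam's third lemma. The Neyman--Pearson lemma gives $\liminf_n\PP_0(A_n)\ge\Phi(z_{\alpha'}-\sqrt{\mathcal I})$. Letting $\alpha'\downarrow\alpha$ and $\eta\downarrow0$ proves \eqref{eq:hit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}(b)]
\emph{Construction.} For $t\ne0$, let $I_t=(\min(0,t),\max(0,t)]$ and
\[
S_n(t)=\frac{\int_{I_t}\{M_n(r)-M_n(t)\}\dd r}{\sqrt{|t|^3/3}}=-\frac{\kappa_n\sum_it_i\varphi_i1(t_i\in I_t)}{\sqrt{|t|^3/3}}.
\]
Fix $0<\eta<R<R'$ with $R/\eta$ an integer. Call $t\in[-R',R']$ accepted if $|t|\le\eta$ or $S_n(t)\le z_\alpha$. Divide $[-R,R]$ into closed cells of length $\eta$. Let $\tilde C_n$ consist of the cells that contain an accepted point, together with the convex hulls of the accepted points in $[R,R']$ and in $[-R',-R]$. This set contains all accepted points and is a union of at most $J=2R/\eta+2$ intervals.

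\emph{Coverage.} The point $\tm$ is a function of $X$ and maximizes $F_n$. When $\eta<|\tm|\le R'$, it follows that $\E\{S_n(\tm)\mid X\}\le0$. Given $X$, the statistic $S_n(\tm)$ is a sum of independent terms bounded by $K\kappa_n$. Its conditional variance $\nu^2$ is at most $3V_n(\tm)/|\tm|^3$, where
\[
V_n(t)=\kappa_n^2\sum_it_i^2\,\E(\varphi_i^2\mid x_i)\,1(t_i\in I_t).
\]
The mean of $V_n(t)$ is constant on $\mathcal P$ and tends to $|t|^3/3$. Its variance is $O(\kappa_n^2)$, and $V_n$ is monotone on each half-line. Hence $V_n(t)\to|t|^3/3$ in probability, uniformly over $|t|\le R'$ and over $\mathcal P$. This gives $\nu^2\le1+o_{\PP}(1)$.

If $\nu^2\le\alpha z_\alpha^2$, Chebyshev's inequality bounds $\PP\{S_n(\tm)>z_\alpha\mid X\}$ by $\alpha$. Otherwise, the Berry--Esseen theorem bounds it by $1-\Phi(z_\alpha/\nu)+K\kappa_n$. Thus, uniformly on $\mathcal P$,
\begin{equation}\label{eq:cov}
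\PP(\bmx\notin C_n\mid X)\le\alpha+o_{\PP}(1)\qquad\text{on }\{|\tm|\le R'\}.
\end{equation}

\emph{Length.} Under $\PP_0$, $M_n(t)\rightsquigarrow W(t)-t^2$. So $S_n\rightsquigarrow S$ uniformly on $\eta\le|t|\le R'$, where on each half-line
\[
S(t)=\{2r-B(r)\}/\sqrt r,\qquad r=|t|^3/3,
\]
for a Brownian motion $B$. The closed set $\mathcal A=\{0\}\cup\{t\ne0:S(t)\le z_\alpha\}$ has $\E|\mathcal A|=L_\alpha$. For $r\ge z_\alpha^2$, the inequality $S(t)\le z_\alpha$ implies $B(r)\ge r$. By \eqref{eq:last}, $\bar t=\sup\{|t|:t\in\mathcal A\}$ has a finite mean.

Along any sequence of paths with $S_n\to S$ uniformly, every limit point of accepted points lies in $\mathcal A\cup[-\eta,\eta]$. Also $|\tilde C_n|\le2R'$. The almost sure representation theorem and the reverse Fatou lemma give
\begin{equation}\label{eq:len}
\limsup_n\E_0|\tilde C_n|\le\E|\mathcal A^{2\eta}\cap[-R,R]|+2\E(\bar t-R)_+,
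\end{equation}
where $\mathcal A^{2\eta}$ is the closed $2\eta$-neighborhood of $\mathcal A$. Choose $R$ large and then $\eta$ small, so that the right side is below $L_\alpha+\epsilon$. Neither this bound nor $J$ depends on $R'$.

Finally, let $R'=R_n'\to\infty$ so slowly that \eqref{eq:cov} and \eqref{eq:len} continue to hold, which is possible by a diagonal argument. By \eqref{eq:tight}, $\sup_{\PP\in\mathcal P}\PP(|\tm|>R_n')\to0$. Together with \eqref{eq:cov}, this proves \eqref{eq:valid}.
\end{proof}

\end{document}
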